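# Structured Sparse Fine-tuning without a Shift Assumption: Sharp Out-of-Distribution Bounds for All Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. explain the robustness of structured sparse fine-tuning (S²FT) by a theorem on deep linear networks. If one layer is tuned on infinite data, and the selected channels are assumed to see little of the label shift, the out-of-distribution (OOD) risk grows by a factor of at most $1+3\varepsilon^2$. We remove the assumption on the shift, and we allow all layers to be tuned together, on a finite sample, under covariate shift.

For random channels, the expected OOD risk of S²FT is at most that of the pre-trained model plus $\theta$ times that of full fine-tuning. We determine the optimal $\theta$ exactly. With $m$ channels spread over a network of effective width $\nu$, uniform selection gives a birthday-problem probability of order $\min\{1,m^2/\nu\}$. Pivoted selection gives $m/\nu$, which no rule based on the weights can improve. For LoRA, no $\theta<1$ is possible.

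We also improve $1+3\varepsilon^2$ to the optimal $1+\varepsilon^2$, prove a sharp lower bound for LoRA at every rank, and extend the $m^2/\nu$ bound to smooth nonlinear networks.

## 1 Introduction

Fine-tuning a large model on one task often damages its performance on others. Parameter-efficient methods restrict the update. LoRA [2] limits its rank, while S²FT [1] confines it to a few channels per layer, drawn at random by default.

Yang et al. [1] found that S²FT generalizes better than LoRA, and supported this with a theorem on deep linear networks. Let $B^{(\mathrm i)}$ and $B^{(\mathrm o)}$ be the regression matrices of the fine-tuning and OOD tasks, and let $P_S$ project onto the output directions that the selected channels reach. Their Theorem 4.2 assumes realizability, a rank condition, and

$$\|P_S(B^{(\mathrm o)}-B^{(\mathrm i)})\Sigma^{1/2}\|_F^2\le\varepsilon^2\,\mathcal E^{(\mathrm o)}(f^{\rm pre}).\tag{1}$$

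It bounds the OOD excess risk of S²FT above by $(1+3\varepsilon^2)\mathcal E^{(\mathrm o)}(f^{\rm pre})$, and that of LoRA below by $\|(B^{(\mathrm o)}-B^{(\mathrm i)})\Sigma^{1/2}\|_F^2$.

This result has three weaknesses. (i) Condition (1) supposes that the channels nearly miss the shift, which is the fact to be explained. (ii) It treats one layer, infinite data and equal input covariances. (iii) The LoRA bound can fail when the adapter has lower rank than the task (Section 4.2). We seek a guarantee with three properties:

**Arbitrary Shift**: It should follow from the selection rule, with no condition relating the two labeling functions.

**Joint Training**: It should cover many layers trained together on finite data.

**Sharpness**: Its constants should be optimal.

Joint training is the main obstacle. The problem becomes non-convex, and channels from different layers can combine to reach directions that each nearly misses. We show that the trained model is still described by one orthogonal projector, and we bound the expectation of that projector sharply. Our main result, Theorem 4.3, is

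$$\mathbb E_S\,\mathcal E^{(\mathrm o)}(f_S)\le\mathcal E^{(\mathrm o)}(f^{\rm pre})+\theta\,\mathcal E^{(\mathrm o)}(f^{\rm full}).\tag{2}$$

Its two non-degeneracy assumptions hold automatically in the setting of [1, Theorem 4.2]. The optimal coefficients are as follows.

| Method | Optimal $\theta$ |
|---|---|
| S²FT, uniform selection, any set of layers | the birthday probability (3) |
| S²FT, pivoted selection, any set of layers | $m/\nu$ |
| S²FT, $s$ of $d$ channels of one layer, uniform, condition number $\kappa$ | $\kappa^2s/(d-s+\kappa^2s)$ |
| LoRA, any rank | no value below $1$ |

## 2 Few Channels or Few Collisions?

**Hypothesis.** The single-layer theory suggests that forgetting is governed by the fraction of channels trained. We test this on an example, computing risks by Theorem 4.3(a).

**Setup.** Let $v=d^{-1/2}(1,\dots,1)^\top$, and take two layers $W_1=W_2=I-2vv^\top$, whose product is $I$. Inputs are isotropic and data are unlimited. Put $B^{(\mathrm o)}=I$ and $B^{(\mathrm i)}=I+vv^\top$. The OOD excess risk is $0$ before fine-tuning, $1$ after full fine-tuning or LoRA, and $\|P_Sv\|^2$ after S²FT.

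**Observations.** Training $2s$ channels of the top layer gives risk $2s/d$. Now train $s$ random channels in each layer. If an index $a$ is drawn in both, the network can move its output along $e_a$ and $W_2e_a$. It can therefore move along their difference $2v/\sqrt d$, and the risk is $1$. Such a collision has probability at least $1-e^{-s^2/d}$.

For $d=4096$ and $s=128$, the same parameter budget gives risk $1/16$ in one layer and expected risk above $0.98$ in two. The hypothesis therefore fails even for orthogonal weights. We will show that collisions are exactly the worst case, and that they can be avoided.

## 3 Multi-layer S²FT and Its Selection Rules

### 3.1 Networks, Data and Training

The pre-trained network is $f^{\rm pre}(x)=W^{\rm pre}x$, where $W^{\rm pre}=W_L\cdots W_1$, $W_\ell\in\mathbb R^{d_\ell\times d_{\ell-1}}$, $d_0=p$ and $d_L=q$. Write

$$H_\ell=W_L\cdots W_{\ell+1},\qquad G_\ell=W_{\ell-1}\cdots W_1,$$

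with empty products equal to $I$. Let $T\subset[L]$ be the set of tuned layers, $\ell_0=\min T$, and $G=G_{\ell_0}$. Fine-tuning replaces $W_\ell$ by $W_\ell+U_\ell V_\ell^\top$ for all $\ell\in T$ at once.

- **S²FT** fixes $U_\ell=[e_a]_{a\in S_\ell}$, where $S_\ell\subset[d_\ell]$ has size $s_\ell\ge1$, and trains $V_\ell$. Put $m=\sum_\ell s_\ell$.
- **Full fine-tuning** is the case $S_\ell=[d_\ell]$.
- **LoRA** trains both factors, each with $r_\ell\ge1$ columns. Put $r=\sum_\ell r_\ell$.

As in [1], task $k\in\{\mathrm i,\mathrm o\}$ has $y=B^{(k)}x+\eta$ with $\mathbb E[\eta\mid x]=0$. We require only finite second moments. Let $\Sigma_k=\mathbb E[xx^\top]$ and $\|A\|_k=\|A\Sigma_k^{1/2}\|_F$. The excess risk of $f(x)=Wx$ is $\mathcal E^{(k)}(f)=\|B^{(k)}-W\|_k^2$, and the size of the label shift is $\Lambda=\|B^{(\mathrm o)}-B^{(\mathrm i)}\|_{\mathrm o}$. The fine-tuning task is *realizable* if $B^{(\mathrm i)}=H_{\ell_0}\tilde BG$ for some $\tilde B$.

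Training uses the squared loss on $n$ i.i.d. samples $(x_j,y_j)$ of task $\mathrm i$, with $\hat\Sigma=\frac1n\sum_jx_jx_j^\top$. For $n=\infty$, sample averages become expectations. A *trained model* is any minimizer of the training risk over the closure of the set of end-to-end matrices that the method represents. This includes the minimum-norm solutions of [1]. We denote trained models by $f_S$, $f^{\rm full}$ and $f^{\rm LoRA}$.

### 3.2 Effective Width and Selection

Let $P_S$ be the orthogonal projector onto $\operatorname{span}\{H_\ell e_a:\ell\in T,\ a\in S_\ell\}$. Let $u_{\ell,a}$ be $H_\ell e_a$ scaled to unit length, or any fixed unit vector if $H_\ell e_a=0$. Define

$$C_\ell=\frac1{d_\ell}\sum_{a=1}^{d_\ell}u_{\ell,a}u_{\ell,a}^\top,\qquad \nu=\min_{\ell\in T}\|C_\ell\|_{\rm op}^{-1}.$$

We call $\nu$ the *effective width*. It satisfies $\nu\le\min\{q,d_\ell\}$ for $\ell\in T$. If each tuned $H_\ell$ has full column rank and condition number at most $\kappa$, then $\nu\ge\min_{\ell\in T}d_\ell/\kappa^2$.

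We study two rules, neither of which uses data.

1. **S²FT-R**, the default in [1], draws the sets $S_\ell$ uniformly and independently.
2. **S²FT-P** visits the tuned layers in order and draws their channels one at a time. It picks $a$ with probability proportional to the squared distance from $u_{\ell,a}$ to the span of all vectors drawn so far, in any layer.

The second rule is adaptive sampling, also called random pivoting [4, 5], applied with a budget for each layer.

## 4 Theoretical Analysis

Proofs are in Appendices B and C.

### 4.1 Generalization under Arbitrary Shift

Put $\hat\Gamma=G\hat\Sigma G^\top$ and $\Gamma_{\mathrm o}=G\Sigma_{\mathrm o}G^\top$.

**Assumption 4.1 (No Bottleneck between Tuned Layers).** For every $\ell\in T$, $\operatorname{rank}G_\ell=\operatorname{rank}G$.

**Assumption 4.2 (Coverage).** The column space of $\Gamma_{\mathrm o}$ lies in that of $\hat\Gamma$.

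The first assumption is vacuous for one layer. It also holds for generic weights when all hidden widths are at least $p$. The second holds when $\hat\Sigma$ is invertible, and when $n=\infty$ and $\Sigma_{\mathrm i}=\Sigma_{\mathrm o}$.

**Theorem 4.3 (Out-of-distribution Excess Risk).** *Under Assumptions 4.1 and 4.2, the following hold for each training sample.*

*(a) For every selection $S$, with $W^{\rm full}$ the matrix of $f^{\rm full}$,*

$$\mathcal E^{(\mathrm o)}(f_S)=\|(I-P_S)(B^{(\mathrm o)}-W^{\rm pre})\|_{\mathrm o}^2+\|P_S(B^{(\mathrm o)}-W^{\rm full})\|_{\mathrm o}^2 .$$

*(b) If $m\le\nu$, then (2) holds for S²FT-R with*

$$\theta=\theta_{\rm R}:=1-\frac{\prod_{k=1}^m(1-k/\nu)}{\prod_{\ell\in T}\prod_{j=0}^{s_\ell-1}(1-j/d_\ell)}\ \le\ \frac{m(m+1)}{2\nu},\tag{3}$$

*and for S²FT-P with $\theta=m/\nu$.*

Section 5 shows that both coefficients are optimal. We next specialize to the bound of [1] and compute the cost of finite data.

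**Corollary 4.4.** *Suppose Assumptions 4.1 and 4.2 hold.*

*(a) If $n=\infty$, $\Sigma_{\mathrm i}=\Sigma_{\mathrm o}=\Sigma$ and (1) holds, then*

$$\mathcal E^{(\mathrm o)}(f_S)\le(1+\varepsilon^2)\,\mathcal E^{(\mathrm o)}(f^{\rm pre}).$$

*Realizability is not needed, and equality is possible for every $\varepsilon$.*

*(b) Suppose the task is realizable and its noise satisfies $\mathbb E[\eta\eta^\top\mid x]=\Sigma_\eta$. Conditionally on the inputs,*

$$\mathbb E_\eta\,\mathcal E^{(\mathrm o)}(f_S)=\|(I-P_S)(B^{(\mathrm o)}-W^{\rm pre})\|_{\mathrm o}^2+\|P_S(B^{(\mathrm o)}-B^{(\mathrm i)})\|_{\mathrm o}^2+\frac{\operatorname{tr}(P_S\Sigma_\eta)\operatorname{tr}(\Gamma_{\mathrm o}\hat\Gamma^\dagger)}n .$$

In well-conditioned networks, only pairs of channels from different layers contribute a quadratic term.

**Theorem 4.5 (Well-conditioned Layers).** *Suppose Assumptions 4.1 and 4.2 hold. For every $\ell\in T$, let $d_\ell=d>m$, and let $H_\ell$ have full column rank and condition number at most $\kappa$. Put $m_\ell=\sum_{j\in T,\,j\le\ell}s_j$, and let $\pi$ be the probability under S²FT-R that the sets $S_\ell\subset[d]$ are pairwise disjoint. Then (2) holds for S²FT-R with*

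$$\theta=\theta_\kappa:=1-\pi\prod_{\ell\in T}\Big(1+\frac{\kappa^2s_\ell}{d-m_\ell}\Big)^{-1}\ \le\ \sum_{\ell<\ell'}\frac{s_\ell s_{\ell'}}d+\frac{\kappa^2m}{d-m}.$$

*For one layer, $\theta_\kappa=\kappa^2s/(d-s+\kappa^2s)$.*

### 4.2 LoRA at Every Rank

Let $r_*=\operatorname{rank}\big((B^{(\mathrm i)}-W^{\rm pre})\Sigma_{\mathrm i}^{1/2}\big)$. The bound $\mathcal E^{(\mathrm o)}(f^{\rm LoRA})\ge\Lambda^2$ is stated in [1, Theorem F.8] for $s,r\le r_*$, where it can fail. Take $L=1$, $\Sigma=I_2$, $W^{\rm pre}=0$, $B^{(\mathrm i)}=\operatorname{diag}(2,1)$, $B^{(\mathrm o)}=\operatorname{diag}(1,0)$, $r=1$ and $s=2$. The hypotheses hold with $\varepsilon^2=2$. Yet LoRA returns $\operatorname{diag}(2,0)$, whose risk is $1<2=\Lambda^2$.

The following bound holds at all ranks and for any set of layers.

**Theorem 4.6 (LoRA).** *Suppose Assumption 4.1 holds, $n=\infty$, $\Sigma_{\mathrm i}=\Sigma_{\mathrm o}$, the task is realizable, and $r_*\ge1$. With $\alpha=\min\{1,r/r_*\}$,*

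$$\sqrt{\mathcal E^{(\mathrm o)}(f^{\rm LoRA})}\ \ge\ \sqrt\alpha\,\Lambda-\sqrt{(1-\alpha)\,\mathcal E^{(\mathrm o)}(f^{\rm pre})}.$$

*Equality always holds if $r\ge r_*$. If $r<r_*$, equality is attained for all values of $\Lambda>0$ and $\mathcal E^{(\mathrm o)}(f^{\rm pre})$ that make the right side nonnegative.*

In this setting $\mathcal E^{(\mathrm o)}(f^{\rm full})=\Lambda^2$. If the pre-trained model solves the OOD task, LoRA therefore has risk at least $\alpha\Lambda^2$, while S²FT has expected risk at most $\theta\Lambda^2$. Whenever $\theta<\alpha$, this separates the methods without condition (1).

### 4.3 Nonlinear Networks and Arbitrary Optimizers

Now consider any feedforward network in which each tuned linear layer is applied once per input. The two regression functions may be arbitrary square-integrable functions. Let $\varrho(x)=\mathbb E[y\mid x]-f^{\rm pre}(x)$ be the residual on the fine-tuning task.

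Let $g_x(\xi)$ be the output of the pre-trained network on $x$ when a vector $\xi_\ell$ is added to the output of each tuned layer. Every S²FT network satisfies $f(x)=g_x(\xi^f(x))$, where $\xi^f_\ell(x)$ is $U_\ell V_\ell^\top$ applied to the input of layer $\ell$ in $f$. In particular, $\xi^f(x)$ is supported on $S$.

**Assumption 4.7 (Smoothness).** There are constants $\nu\ge m$, $\chi$, $\beta$ and $\sigma$, with $\beta,\sigma>0$ or $\beta=\sigma=0$, as follows. The OOD input law has density at most $\chi$ with respect to the fine-tuning input law. For almost every fine-tuning input $x$, with $J_x$ the Jacobian of $g_x$ at $0$:

1. The columns of $J_x$ have norm at least $\sigma$. Its layer blocks, used in place of the $H_\ell$, have effective width at least $\nu$.
2. $\|g_x(\xi)-g_x(0)-J_x\xi\|\le\beta\|\xi\|^2/2$ whenever $\beta\|\xi\|\le\sigma/2$.
3. $\beta\|\varrho(x)\|\le\sigma^2/64$.

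**Theorem 4.8 (Nonlinear Networks).** *Suppose Assumption 4.7 holds. Let $\mathcal F_S$ be the set of S²FT networks with $\mathcal E^{(\mathrm i)}(f)\le\mathcal E^{(\mathrm i)}(f^{\rm pre})$ and $\beta\|\xi^f(x)\|\le\sigma/2$ almost surely. Under S²FT-R,*

$$\Big(\mathbb E_S\sup_{f\in\mathcal F_S}\mathcal E^{(\mathrm o)}(f)\Big)^{1/2}\le\mathcal E^{(\mathrm o)}(f^{\rm pre})^{1/2}+\Big(\frac{12m^2}{\nu}\,\chi\,\mathcal E^{(\mathrm i)}(f^{\rm pre})\Big)^{1/2}.$$

*If $\beta=0$, the factor $12m^2/\nu$ can be replaced by $4\theta_{\rm R}$.*

The supremum covers all checkpoints in $\mathcal F_S$ at once, whichever optimizer produced them. Deep linear networks have $\beta=0$. For them, the theorem needs neither Assumption 4.1 nor a limit on the size of the update.

## 5 Analysis of Optimality

Call an instance *clean* if it is realizable and satisfies Assumption 4.1, with $n=\infty$, $\Sigma_{\mathrm i}=\Sigma_{\mathrm o}=I$, $B^{(\mathrm o)}=W^{\rm pre}$ and $r_*=1$. The *forgetting ratio* of a method is its expected OOD excess risk divided by $\mathcal E^{(\mathrm o)}(f^{\rm full})$. Any valid $\theta$ in (2) is at least this ratio. By Theorem 4.6, LoRA has ratio $1$ on every clean instance.

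**Theorem 5.1 (Optimality).** *Let $\nu\ge2$ be an integer, let $p=q=\nu$, and let all widths be multiples of $\nu$. Fix any $T$ and any budgets with $m\le\nu$. Over clean instances of effective width $\nu$:*

*(a) the supremum of the forgetting ratio of S²FT-R is exactly $\theta_{\rm R}$;*

*(b) for every randomized selection rule that depends only on the pre-trained weights, the supremum is at least $m/\nu$.*

*Next let $p$, $q$ and all widths equal $d>m$, and let $L\notin T$ and $\kappa>1$. Over clean instances that satisfy the hypotheses of Theorem 4.5:*

*(c) the supremum for S²FT-R is exactly $\theta_\kappa$ if $|T|=1$, and at least $\frac23\theta_\kappa$ in general.*

*In each case, the instances can be chosen so that gradient flow from $V=0$ converges to a trained model.*

With equal budgets on two or more layers, Lemma C.1 gives

$$1-e^{-m^2/(4\nu)}\le\theta_{\rm R}\le \frac{m(m+1)}{2\nu}.$$

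The worst-case ratio of uniform selection therefore vanishes if and only if $m=o(\sqrt\nu)$. Pivoting extends this range to $m=o(\nu)$, and no weight-based rule extends it further.

## 6 Related Work

**Sparse Fine-tuning.** The closest work is [1]. Its Lemma F.12 and Theorem F.15 contain the single-layer projection formula and a population bound under covariate shift. For one layer, Theorem 4.3(a) and the constant $1+\varepsilon^2$ are short refinements of that calculation. The main additions here are joint training and the optimal coefficients that replace (1). Cadenhead et al. [9] bound the gap between training and test error for sparse adapters, and RoCoFT [10] studies row and column updates through the tangent kernel. These analyses concern the fine-tuning task itself.

**Low-rank Adaptation.** Zeng and Lee [3] showed that ranks add across layers under a non-singularity condition. Lemma B.1 uses the same telescoping idea. Biderman et al. [11] documented a trade-off between learning and forgetting, and Xu et al. [12] derived one for regularized LoRA in linear classification with nearly orthogonal tasks. Theorem F.11 of [1] gives a lower bound at general rank, but subtracts a remainder that involves a condition number. Theorem 4.6 is a sharp form for equal covariances.

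**Random Projections.** Random pivoting goes back to Deshpande et al. [4]. Identity (6) below is a projector form of the expected-residual formula of Chen et al. [5]. Lemma C.2 uses a standard volume-sampling identity; see [6]. Expected projectors have been approximated for dense sketches [7] and bounded from below for row sampling [8]. Controlling forgetting requires upper bounds, which Appendix C supplies.

## 7 Conclusion

Random channel selection limits forgetting under any label shift, even when all layers are trained together. Under uniform selection, the worst case is exactly a birthday problem, and protection can be lost at about $\sqrt\nu$ channels. Pivoting across layers restores the optimal linear dependence on the number of channels.

## A Limitations

Retention has a price in this model. On a clean instance, the OOD risk of a trained model equals its improvement on the fine-tuning task, by (4) below. Like [1, Theorem 4.2], our separation therefore does not compare the methods at equal in-distribution risk.

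The exact constants are worst-case values for linear networks, and a channel is a single row. Theorem 4.8 concerns population risk and does not cover layers shared across tokens. We have not tested S²FT-P on language models.

## B Proofs for Theoretical Results in Sections 4 and 5

### B.1 Notation

We write $\preceq$ for the positive semidefinite order and $\operatorname{col}$ for column space. The *update* $\Delta$ of a network is its end-to-end matrix minus $W^{\rm pre}$. Put $D_k=B^{(k)}-W^{\rm pre}$, $z_j=Gx_j$, and

$$\hat K=\frac1n\sum_j(y_j-W^{\rm pre}x_j)z_j^\top\hat\Gamma^\dagger,\qquad\hat D=\hat KG .$$

Since $H_{\ell-1}=H_\ell W_\ell$, the spaces $\operatorname{col}H_\ell$ increase with $\ell$. For a realizable task, $D_{\mathrm i}=K_0G$ with $K_0=H_{\ell_0}(\tilde B-W_{\ell_0})$.

### B.2 Setup

**Lemma B.1 (Reachable Updates).** *Fix matrices $U=(U_\ell)_{\ell\in T}$. Let $P_U$ project onto $\sum_\ell\operatorname{col}(H_\ell U_\ell)$, and let $\mathcal L_U$ be the linear space of matrices of the form $P_UKG$. Under Assumption 4.1, the updates obtained by varying $V$ form a dense subset of $\mathcal L_U$.*

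*Proof.* Set $U_\ell=0$ for $\ell\notin T$. Let $M_\ell$ be the product of the first $\ell$ fine-tuned matrices. Unrolling $M_\ell=W_\ell M_{\ell-1}+U_\ell V_\ell^\top M_{\ell-1}$ gives

$$\Delta=\sum_{\ell\in T}H_\ell U_\ell V_\ell^\top M_{\ell-1}.$$

Each $M_{\ell-1}$ in this sum has $G$ as a right factor, so $\Delta\in\mathcal L_U$.

Conversely, any $\Delta\in\mathcal L_U$ can be written as $\sum_{\ell\in T}H_\ell U_\ell Z_\ell G$. For real $t$, define

$$M_{\ell_0-1}(t)=G,\qquad M_\ell(t)=W_\ell M_{\ell-1}(t)+tU_\ell Z_\ell G\quad(\ell\ge\ell_0).$$

These matrices are polynomial in $t$, and their rows lie in the row space of $G$. For $\ell\in T$, the matrix $M_{\ell-1}(0)=G_\ell$ has the rank of $G$. A minor that is nonzero at $0$ has finitely many zeros. Hence, for all but finitely many $t$, each such $M_{\ell-1}(t)$ has the same row space as $G$.

For those $t$, we can solve $V_\ell^\top M_{\ell-1}(t)=tZ_\ell G$. By induction, the resulting network has partial products $M_\ell(t)$, so its update is $t\Delta$. Let $t\to1$. ∎

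### B.3 Proofs for LoRA

*Proof of Theorem 4.6.* Write $\|\cdot\|$ for $\|\cdot\|_{\mathrm i}=\|\cdot\|_{\mathrm o}$. By Lemma B.1, the trained update $\Delta$ minimizes $\|D_{\mathrm i}-\Delta\|$ over the closure of $\bigcup_U\mathcal L_U$. This set is closed under scalar multiplication, so $\Delta$ is orthogonal to $D_{\mathrm i}-\Delta$. Thus, for some $\phi\in[0,1]$,

$$\|\Delta\|^2=\phi\|D_{\mathrm i}\|^2,\qquad\|D_{\mathrm i}-\Delta\|^2=(1-\phi)\|D_{\mathrm i}\|^2.\tag{4}$$

The same reasoning gives (4) for S²FT.

The top $\min\{r,r_*\}$ left singular vectors of $D_{\mathrm i}\Sigma_{\mathrm i}^{1/2}$ lie in $\operatorname{col}H_{\ell_0}$, hence in every tuned $\operatorname{col}H_\ell$. Assigning at most $r_\ell$ of them to layer $\ell$, we can choose $U$ so that $P_U$ projects onto their span. Then $P_UD_{\mathrm i}\in\mathcal L_U$ and $\|D_{\mathrm i}-P_UD_{\mathrm i}\|^2\le(1-\alpha)\|D_{\mathrm i}\|^2$. Therefore $\phi\ge\alpha$.

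Ptolemy's inequality states that any four points of a Euclidean space satisfy

$$\|a-c\|\,\|b-d\|\le\|a-b\|\,\|c-d\|+\|b-c\|\,\|a-d\|,$$

with equality when $a,b,c,d$ lie in this order on a circle. Apply it to $0,D_{\mathrm o},\Delta,D_{\mathrm i}$, and divide by $\|D_{\mathrm i}\|$. By (4),

$$\|D_{\mathrm o}-\Delta\|\ge\sqrt\phi\,\Lambda-\sqrt{1-\phi}\,\|D_{\mathrm o}\|.$$

The right side is nondecreasing in $\phi$, which proves the bound. If $r\ge r_*$, then $\|D_{\mathrm i}-\Delta\|=0$ and equality holds.

For $r<r_*$, take $L=1$, $\Sigma=I_{r_*}$, $W^{\rm pre}=0$ and $B^{(\mathrm i)}=cI$. Then $\Delta=c\operatorname{diag}(I_r,0)$ is a trained update with $\phi=\alpha$. It lies on a circle with diameter $[0,D_{\mathrm i}]$. Place $D_{\mathrm o}$ on the arc from $0$ to $\Delta$ that avoids $D_{\mathrm i}$, so that equality holds. Along this arc, $\|D_{\mathrm o}\|/\Lambda$ takes every value in $[0,\sqrt{\alpha/(1-\alpha)}]$, and $c$ sets the scale. ∎

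### B.4 Proofs for Structured Sparse Fine-tuning

*Proof of Theorem 4.3.* By the normal equations, the training risk of an update $KG$ is a constant plus $\|(K-\hat K)\hat\Gamma^{1/2}\|_F^2$. By Lemma B.1, we minimize over $K$ with $K=P_SK$. The minimizers are those with $(K-P_S\hat K)\hat\Gamma=0$. By Assumption 4.2 they also satisfy $(K-P_S\hat K)\Gamma_{\mathrm o}=0$. Every trained update therefore has $\|\Delta-P_S\hat D\|_{\mathrm o}=0$, and

$$\mathcal E^{(\mathrm o)}(f_S)=\|D_{\mathrm o}-P_S\hat D\|_{\mathrm o}^2=\|(I-P_S)D_{\mathrm o}\|_{\mathrm o}^2+\|P_S(D_{\mathrm o}-\hat D)\|_{\mathrm o}^2.\tag{5}$$

Let $P_*$ be the projector for full fine-tuning. The same argument gives $\|W^{\rm full}-W^{\rm pre}-P_*\hat D\|_{\mathrm o}=0$. Since $P_SP_*=P_S$, part (a) follows from (5).

The first term in (a) is at most $\mathcal E^{(\mathrm o)}(f^{\rm pre})$. For $A=B^{(\mathrm o)}-W^{\rm full}$, the second has expectation $\operatorname{tr}(\mathbb E[P_S]A\Sigma_{\mathrm o}A^\top)$. Lemma C.1 gives $\mathbb E P_S\preceq\theta I$, which proves (b). ∎

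*Proof of Corollary 4.4.* (a) Put $A_k=D_k\Sigma^{1/2}$. Here $\hat D\Sigma^{1/2}=A_{\mathrm i}\Pi$, where $\Pi=\Sigma^{1/2}G^\top(G\Sigma G^\top)^\dagger G\Sigma^{1/2}$ is an orthogonal projector. The map $\mathcal P(A)=P_SA\Pi$ is an orthogonal projection for the Frobenius inner product. By (5) and (1),

$$\mathcal E^{(\mathrm o)}(f_S)=\|A_{\mathrm o}-\mathcal PA_{\mathrm o}\|_F^2+\|\mathcal P(A_{\mathrm o}-A_{\mathrm i})\|_F^2\le(1+\varepsilon^2)\|A_{\mathrm o}\|_F^2 .$$

Equality holds for $L=1$, $\Sigma=I_3$, $W^{\rm pre}=0$, $S=\{1,2\}$, $B^{(\mathrm o)}=\operatorname{diag}(0,0,1)$ and $B^{(\mathrm i)}=\operatorname{diag}(\varepsilon,0,1)$.

(b) We have $\hat K=K_0\hat\Gamma\hat\Gamma^\dagger+N$ with $N=\frac1n\sum_j\eta_jz_j^\top\hat\Gamma^\dagger$. By coverage, $\hat D$ may be replaced by $D_{\mathrm i}+NG$ in (5). Given the inputs, the $\eta_j$ are independent and centered. The cross term therefore has mean zero, and

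$$\mathbb E_\eta\|P_SNG\|_{\mathrm o}^2=\frac{\operatorname{tr}(P_S\Sigma_\eta)}{n^2}\sum_jz_j^\top\hat\Gamma^\dagger\Gamma_{\mathrm o}\hat\Gamma^\dagger z_j=\frac{\operatorname{tr}(P_S\Sigma_\eta)\operatorname{tr}(\Gamma_{\mathrm o}\hat\Gamma^\dagger)}n.\qquad∎$$

*Proof of Theorem 4.5.* The spaces $\operatorname{col}H_\ell$, $\ell\in T$, are nested and have dimension $d$, so they coincide. The projector $P_S$ vanishes on their orthogonal complement. We may therefore treat the $H_\ell$ as invertible $d\times d$ matrices.

Reveal the sets $S_\ell$ in order, and apply Lemma C.2 with $k=m_\ell-s_\ell$ at each step. The factors $\binom{d-k}{s_\ell}/\binom d{s_\ell}$ multiply to $\pi$, so $\mathbb E(I-P_S)\succeq(1-\theta_\kappa)I$. Now argue as in Theorem 4.3(b). The simpler estimate follows from the union bound $1-\pi\le\sum_{\ell<\ell'}s_\ell s_{\ell'}/d$ and from $\prod_\ell(1+t_\ell)^{-1}\ge1-\sum_\ell t_\ell$ for $t_\ell\ge0$. ∎

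*Proof of Theorem 4.8.* Take $f\in\mathcal F_S$ and put $\delta=f-f^{\rm pre}$. Let $\mathbb E_x$ average over fine-tuning inputs. The risk condition says that $\mathbb E_x\|\delta\|^2\le2\,\mathbb E_x\langle\varrho,\delta\rangle$. Hence

$$\mathbb E_x\|\delta\|^2\le\mathbb E_x\psi,\qquad\psi:=4\langle\varrho,\delta\rangle-\|\delta\|^2 .$$

We bound $\psi$ at each $x$ by a quantity that does not depend on $f$. Let $P$ project onto the span of the selected columns of $J_x$. Lemma C.1 gives $\mathbb E_SP\preceq\theta_{\rm R}I$. If $\beta=0$, then $\delta=P\delta$, so $\psi\le4\|P\varrho\|^2$. The mean of this bound over $S$ is at most $4\theta_{\rm R}\|\varrho\|^2$.

Now let $\beta>0$, and let $Q$ be the Gram matrix of the $m$ selected columns after normalization. For draws from layers $\ell\ne\ell'$, the mean squared inner product is $\operatorname{tr}(C_\ell C_{\ell'})\le1/\nu$. For distinct draws from one layer it is at most $\operatorname{tr}(C_\ell^2)\le1/\nu$, because the omitted diagonal terms have the maximal value $1$. Call $S$ *bad* for $x$ if $\|Q-I\|_F>3/4$. By Markov's inequality,

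$$\mathbb P_S(\text{bad})\le\frac{16\,m(m-1)}{9\nu}.$$

For bad $S$ we use $\psi\le4\|\varrho\|^2$.

Otherwise $Q\succeq I/4$, so $\xi=\xi^f(x)$ satisfies $\|J_x\xi\|\ge\sigma\|\xi\|/2$. The remainder $\zeta=\delta-J_x\xi$ has $\|\zeta\|\le\beta\|\xi\|^2/2\le\sigma\|\xi\|/4$. Thus $\|\delta\|\ge\sigma\|\xi\|/4$, and so $\|\zeta\|\le8\beta\|\delta\|^2/\sigma^2$. Since $(I-P)\delta=(I-P)\zeta$, condition 3 gives

$$\psi\le4\|P\varrho\|\|\delta\|+4\|\varrho\|\|\zeta\|-\|\delta\|^2\le4\|P\varrho\|\|\delta\|-\tfrac12\|\delta\|^2\le8\|P\varrho\|^2 .$$

Averaging the two cases over $S$ and $x$ yields

$$\mathbb E_S\sup_{f\in\mathcal F_S}\mathbb E_x\|\delta\|^2\le\Big(\frac{4m(m+1)}\nu+\frac{64\,m(m-1)}{9\nu}\Big)\mathcal E^{(\mathrm i)}(f^{\rm pre})\le\frac{12m^2}\nu\,\mathcal E^{(\mathrm i)}(f^{\rm pre}).$$

Finally, $\mathcal E^{(\mathrm o)}(f)^{1/2}\le\mathcal E^{(\mathrm o)}(f^{\rm pre})^{1/2}+(\chi\,\mathbb E_x\|\delta\|^2)^{1/2}$. Take the supremum over $f$ and apply Minkowski's inequality in $S$. ∎

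### B.5 Proofs for Optimality

*Proof of Theorem 5.1.* The upper bounds are Theorems 4.3 and 4.5. Every network below has $W^{\rm pre}=I$, surjective $H_\ell$ and injective $G_\ell$. For a unit vector $v$ and $\gamma>0$, set $B^{(\mathrm o)}=I$ and $B^{(\mathrm i)}=I+\gamma vv^\top$. This instance is clean, and its forgetting ratio is $\mathbb E\|P_Sv\|^2$ by Theorem 4.3(a). The ratio does not depend on $\gamma$, and there are finitely many selections. Lemma C.3 therefore gives the claim about gradient flow once $\gamma$ is small.

For (a) and (b), choose orthogonal $\nu\times\nu$ blocks $O_{\ell,b}$ with $O_{L,1}=I$, and put

$$H_0=I,\qquad H_\ell=\sqrt{\nu/d_\ell}\,[O_{\ell,1},\dots,O_{\ell,d_\ell/\nu}],\qquad W_\ell=H_\ell^\top H_{\ell-1}.$$

Since $H_\ell H_\ell^\top=I$, this network has $W_L\cdots W_{\ell+1}=H_\ell$, $G_\ell=H_{\ell-1}^\top$ and $W^{\rm pre}=I$. Also $C_\ell=I/\nu$.

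(a) Let $v=e_1$, $w=e_2+\dots+e_\nu$ and $A=vw^\top-wv^\top$. Take distinct reals $c_{\ell,b}$ with $c_{L,1}=0$, and set $O_{\ell,b}=\exp(tc_{\ell,b}A)$. Give the $i$-th column of each block the *label* $i$. We let $t\to0$.

A selected vector with label $1$ tends to $v$. If two selected vectors share a label $i\ge2$, they come from blocks with constants $c\ne c'$. Their span then contains

$$\frac{(e^{tcA}-e^{tc'A})e_i}{t(c-c')}\longrightarrow Ae_i=v .$$

So $\|P_Sv\|\to1$ unless the $m$ labels are distinct and different from $1$.

Suppose the first $k$ draws have this property, and $j$ of them are from the current layer. Of the remaining $d_\ell-j$ channels, exactly $(\nu-1-k)d_\ell/\nu$ preserve it. Multiplying these conditional probabilities gives $1-\theta_{\rm R}$. Hence $\liminf_{t\to0}\mathbb E\|P_Sv\|^2\ge\theta_{\rm R}$.

(b) Draw all blocks other than $O_{L,1}$ independently from Haar measure. Any fixed set of columns of such a block spans a uniformly random subspace. Almost surely, therefore, every set of $m\le\nu$ channels has linearly independent vectors. Fix such a network. Every rule has $\operatorname{tr}\mathbb EP_S=m$, so a top eigenvector $v$ of $\mathbb EP_S$ gives ratio at least $m/\nu$.

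(c) Let $v=d^{-1/2}(1,\dots,1)^\top$. For $\ell\in T$, put $H_\ell=I+(\kappa_\ell-1)vv^\top$, with distinct $\kappa_\ell\in[1,\kappa]$ tending to $\kappa$. Put $H_\ell=I$ for the other $\ell\in\{0,\dots,L\}$, and $W_\ell=H_\ell^{-1}H_{\ell-1}$.

If two sets $S_\ell$ intersect, two selected columns differ by a nonzero multiple of $v$, so $\|P_Sv\|=1$. Otherwise the selected columns tend to $m$ distinct columns of the invertible matrix $I+(\kappa-1)vv^\top$. With $\bar v$ the restriction of $v$ to those indices,

$$\|P_Sv\|^2\to\kappa^2\bar v^\top\big(I+(\kappa^2-1)\bar v\bar v^\top\big)^{-1}\bar v=\frac t{1+t},\qquad t:=\frac{\kappa^2m}{d-m}.$$

The ratio thus tends to $1-\pi+\pi t/(1+t)$, which equals $\theta_\kappa$ for one layer. In general, $\theta_\kappa\le1-\pi+\pi(1-e^{-t})$, and

$$1-e^{-t}\le\min\Big\{1,\frac{2t}{2+t}\Big\}\le\frac32\cdot\frac t{1+t}.\qquad∎$$

## C Auxiliary Results for Proofs

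**Lemma C.1 (Expected Projector).** *Suppose $C_\ell\preceq I/\nu$ for all $\ell\in T$, and $m\le\nu$. Then $\mathbb EP_S\preceq\theta_{\rm R}I$ under S²FT-R, and $\mathbb EP_S\preceq(m/\nu)I$ under S²FT-P. Moreover,*

$$1-\exp\Big(-\frac1\nu\sum_{\ell<\ell'}s_\ell s_{\ell'}\Big)\le\theta_{\rm R}\le\frac{m(m+1)}{2\nu}.$$

*Proof.* Reveal the channels one at a time. Suppose $k<m$ have been drawn, $j$ of them from the current layer $\ell$. Let $R$ project onto the orthogonal complement of their unit vectors. Let $R_a$ be the corresponding projector after $u_a=u_{\ell,a}$ is added. Whether or not $Ru_a=0$,

$$\|Ru_a\|^2R_a=\|Ru_a\|^2R-Ru_au_a^\top R .$$

Average over all $a$, and put $\tau=\operatorname{tr}(RC_\ell)$:

$$\frac1{d_\ell}\sum_a\|Ru_a\|^2R_a=\tau R-RC_\ell R\succeq\Big(\tau-\frac1\nu\Big)R.\tag{6}$$

Since $\operatorname{tr}C_\ell=1$ and $I-R$ has rank at most $k$, we have $\tau\ge1-k/\nu>0$.

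Under S²FT-R, the next index is uniform on the $d_\ell-j$ unused ones. The weights $\|Ru_a\|^2$ are at most $1$ and vanish on used indices. Conditionally on the past, (6) gives

$$\mathbb ER_a\succeq c_kR,\qquad c_k=\frac{1-(k+1)/\nu}{1-j/d_\ell}.$$

Under S²FT-P, the index $a$ has probability $\|Ru_a\|^2/(d_\ell\tau)$, and (6) gives

$$\mathbb ER_a\succeq\Big(1-\frac1{\nu\tau}\Big)R\succeq\frac{\nu-k-1}{\nu-k}\,R.$$

In both cases the final factors are deterministic and nonnegative. Their products over $k=0,\dots,m-1$ are $1-\theta_{\rm R}$ and $1-m/\nu$. After the last draw, $P_S\preceq I-R$. This proves both matrix bounds.

The upper bound on $\theta_{\rm R}$ follows from $c_k\ge1-(k+1)/\nu$. For the lower bound, $\nu\le d_\ell$ gives $c_k\le(\nu-k-1)/(\nu-j)\le e^{-(k-j)/\nu}$. The numbers $k-j$ sum to $\sum_{\ell<\ell'}s_\ell s_{\ell'}$. ∎

**Lemma C.2 (Adding a Well-conditioned Layer).** *Let $H\in\mathbb R^{d\times d}$ be invertible with condition number at most $\kappa$. Let $F$ be a subspace of dimension at most $k$, where $k+s<d$. Let $R$ and $R_S$ project onto $F^\perp$ and $(F+\operatorname{span}\{He_a:a\in S\})^\perp$. For a uniform $s$-subset $S\subset[d]$,*

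$$\mathbb ER_S\succeq\frac{\binom{d-k}s}{\binom ds}\Big(1+\frac{\kappa^2s}{d-k-s}\Big)^{-1}R .$$

*Proof.* Since $R_S=RR_SR$, it suffices to test the inequality on a unit vector $v\in F^\perp$. Let $\Pi$ project onto $N=H^\top F^\perp$, and put $h=\dim N\ge d-k$. Let $Q_S$ project onto $\{y\in N:y_a=0\text{ for }a\in S\}$, which is the orthogonal complement in $N$ of $\{\Pi e_a:a\in S\}$. Put $\omega(S)=\det\Pi_{SS}\in[0,1]$.

For a unit vector $y\in N$, computing the Gram determinant of $y$ and $(\Pi e_a)_{a\in S}$ in two orders gives

$$\omega(S)\,y^\top Q_Sy=\det\big[(\Pi-yy^\top)_{SS}\big].$$

The principal $s\times s$ minors of a rank-$j$ orthogonal projector sum to $\binom js$. Hence $\mu(S)=\omega(S)/\binom hs$ is a probability distribution, and

$$\mathbb E_\mu Q_S=\rho\,\Pi,\qquad\rho=\binom{h-1}s\Big/\binom hs=1-\frac sh .$$

Put $b=H^\top v\in N$ and $z_S=H^{-\top}Q_Sb$. Then $z_S\in F^\perp$, and $z_S\perp He_a$ for $a\in S$. So $R_Sz_S=z_S$. We also have $\mathbb E_\mu z_S=\rho v$ and $\mathbb E_\mu\|Q_Sb-\rho b\|^2=\rho(1-\rho)\|b\|^2$. Therefore

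$$\mathbb E_\mu\|z_S\|^2\le\rho^2+\kappa^2\rho(1-\rho).$$

Applying Cauchy–Schwarz to $\rho=\mathbb E_\mu\langle R_Sv,z_S\rangle$ gives

$$\mathbb E_\mu\|R_Sv\|^2\ge\frac\rho{\rho+\kappa^2(1-\rho)}=\Big(1+\frac{\kappa^2s}{h-s}\Big)^{-1}.$$

Since $\omega\le1$, the uniform probability of each $S$ is at least $\mu(S)\binom hs/\binom ds$. This proves the claim with $h$ in place of $d-k$, and the bound increases with $h$. ∎

The last lemma is a standard path-length argument; compare [13].

**Lemma C.3 (Gradient Flow).** *Fix a network satisfying Assumption 4.1 and a selection $S$. Let $n=\infty$ and $\Sigma_{\mathrm i}=I$. If $\|D_{\mathrm i}\|_F$ is small enough, gradient flow from $V=0$ converges to a trained model.*

*Proof.* Up to a constant, the loss is $\|A(V)\|_F^2$, where $A(V)=\Delta(V)-A_0$ and $A_0$ is the orthogonal projection of $D_{\mathrm i}$ onto $\mathcal L_U$. By Lemma B.1, $A(V)\in\mathcal L_U$.

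The derivative of $\Delta$ at $0$ is $V\mapsto\sum_\ell H_\ell U_\ell V_\ell^\top G_\ell$. It maps onto $\mathcal L_U$, because each tuned $G_\ell$ has the row space of $G$. By continuity, there are $c,b>0$, independent of $D_{\mathrm i}$, such that the flow satisfies $\|\dot V\|\ge2c\|A\|_F$ while $\|V\|\le b$. Since $\frac d{dt}\|A\|_F^2=-\|\dot V\|^2$, as long as $A\neq0$ and $\|V\|\le b$ we have

$$\frac d{dt}\|A\|_F\le-c\|\dot V\|\le-2c^2\|A\|_F .$$

The path therefore has length at most $\|A_0\|_F/c\le\|D_{\mathrm i}\|_F/c$. If this is less than $b$, the flow stays in the ball, $V$ converges, and $A\to0$. ∎
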